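# Radio Map Estimation via Lifted Latent Domain Denoising: A Square-Root Law in the Number of Emitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatio-spectral radio map mixes the spatial loss fields of $R$ emitters through unknown spectra. Latent domain methods denoise these fields instead of the frequency bands, but their recovery guarantees concern global optima of nonconvex problems. This work determines how many sensors the latent domain can save in polynomial time. Suppose that one emitter can be estimated from about $k$ random sensors under a sparse, group-sparse or low-rank prior. A convex denoiser acting on Gram matrices of the latent factors is shown to recover the $R$-emitter map, with emitter-level accuracy, from about $k\sqrt R+R$ sensors. The spectra need not be separable, and the factors need not be identifiable. Exhaustive search needs only about $k+R$ sensors. However, for sparse priors, no polynomial-time method improves the power of $R$ unless the bipartite planted clique conjecture fails. Unconditionally, band-by-band methods and methods that use the denoiser as a black box need about $kR$ sensors.

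**Index Terms:** Radio map estimation, plug-and-play denoising, tensor completion, sample complexity, computational lower bounds.

## I. Introduction

Radio map estimation (RME) infers received power over space and frequency from a few sensors. A standard model writes the map as a sum over $R$ emitters. Each contributes the product of a spatial loss field (SLF) and a power spectral density (PSD) [1]–[5]. Prior knowledge usually describes one SLF, whereas every measured band mixes all of them.

Xu, Cheng, Chen, Pu and Fu [1] therefore apply plug-and-play (PnP) denoisers to the latent SLFs, and ask how many sensors guarantee a given accuracy. Their recoverability theorem uses a covering number of dimension $R(MN+K)$ for an $M\times N\times K$ map. It applies to a global minimizer, while their convergence analysis concerns fixed points and KKT points. This leaves open whether an efficient algorithm can save sensors by working in the latent domain.

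**Contributions.** Let $k$ measure the complexity of one SLF. Up to logarithmic factors, and at fixed accuracy and conditioning, we obtain the following worst-case picture.

| Method | Sensors |
|---|---|
| Exhaustive latent domain search | $k+R$ suffice |
| Proposed polynomial-time method | $k\sqrt R+R$ suffice |
| Any polynomial-time method (conditionally) | $kR^{1/2-o(1)}$ needed |
| Band-by-band or black-box PnP methods | $kR^{1-o(1)}$ needed |

- **A Lifted Latent Domain Denoiser.** We impose the single-emitter prior on Gram matrices of the factors. This gives a convex denoiser, which is called $O(\log\log MN)$ times.
- **Recoverability Analysis.** We prove an error bound of order $(k\sqrt R+R)/n$ with $n$ sensors, without restricted isometry or random factors. For rank-$L$ SLFs, about $L(M+N)\sqrt R$ sensors suffice.
- **Optimality Analysis.** For dictionary priors, the exponent $1/2$ is optimal under the bipartite planted clique conjecture, even without noise. The bounds in the last row require no conjecture.

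**Notation.** The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. The grid is $\mathcal G=[M]\times[N]$, with $G=MN\ge4$ points. For a field $Z:\mathcal G\to\mathbb R^K$, put $\|Z\|_{\mathcal G}^2=G^{-1}\sum_x|Z(x)|^2$. Its covariance $\operatorname{Cov}(Z)$ is taken over a uniform grid point. The symbol $\lesssim$ hides absolute constants, and $\varepsilon_x$ denotes independent uniform signs.

## II. Problem Statement and Challenges Ahead

### A. Problem Statement

Let $S(x)=(S_1(x),\dots,S_R(x))^\top$ collect the SLFs, and let the columns of $C\in\mathbb R_+^{K\times R}$ be the PSDs. Both are unknown. The map and its noisy version are

$$X(x)=CS(x),\qquad Y(x)=X(x)+V(x).$$

Each grid point belongs to the sensor set $\Omega$ independently with probability $\tau$, and $Y$ is observed on $\Omega$. We write $n=\tau G$. The fields $S$ and $V$ are fixed before $\Omega$ is drawn.

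**Assumption 1 (Prior).** The SLFs take values in $[0,1]$, and one of the following holds.

(a) *Dictionary prior.* Known maps $\phi_g:\mathcal G\to\mathbb R^{d_g}$, $g\in[p]$, satisfy $|\phi_g(x)|\le1$ and $\phi_1\equiv1$. Every SLF has $\|S_r\|_\Phi^2\le k$, where $k\ge1$ and

$$\|s\|_\Phi=\min\Big\{\sum_g|\theta_g| : s(x)=\sum_g\langle\phi_g(x),\theta_g\rangle\ \text{ for all }x\Big\}.$$

(b) *Low-rank prior.* Every $S_r$ has rank at most $L$, with $1\le L\le\min(M,N)$. Here we set $k=L(M+N)$ and $p=1$.

Case (a) covers sparsity and group sparsity in arbitrarily coherent dictionaries. A single group describes a positive definite quadratic penalty, so it also covers banks of such linear denoisers. Case (b) is the LL1 model of [2].

**Assumption 2 (Nondegeneracy and noise).** The matrix $C$ has full column rank, with smallest singular value $\sigma$. For some $\lambda>0$ and $\nu\ge0$,

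$$\lambda I\preceq\operatorname{Cov}(S)\preceq I,\qquad \max_x|V(x)|^2\le\nu R\sigma^2,\qquad \frac1G\sum_xV(x)V(x)^\top\preceq\nu\sigma^2I.$$

The PSDs may overlap in every band, and the condition number of $C$ is unrestricted. We measure the *emitter-level error*

$$\operatorname{err}(\hat X)=\frac1R\big\|(CC^\top+\sigma^2I)^{-1/2}(\hat X-X)\big\|_{\mathcal G}^2 .$$

It controls both the map and the SLFs contained in it:

$$\|\hat X-X\|_{\mathcal G}^2\le2R\|C\|^2\operatorname{err},\qquad \|C^\dagger\hat X-S\|_{\mathcal G}^2\le2R\operatorname{err}.$$

The plain relative error is weaker. With overlapping nonnegative PSDs, it can be small when only the common power envelope is recovered. Our lower bounds concern $\operatorname{err}$.

Put $\Lambda=\log(2GKp)$. A method is given $R$, $k$ and $\lambda$.

**Definition 1 (Emitter exponent).** A method *achieves exponent* $\gamma\ge0$ for a prior if there is a constant $c$ such that, on all instances satisfying the assumptions,

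$$\mathbb E\min\{1,\operatorname{err}\}\le\Big(\frac{c\Lambda}{\lambda}\Big)^{c}\Big(\nu+\frac{kR^\gamma+R}{n}\Big).$$

### B. Existing Approaches

The guarantees in [1]–[3] concern globally optimal fits. For a generator with $d$ latent variables, the resulting sensor count is of order $(d+K)R$; see [3] and the discussion in [4]. The guarantee in [4] assumes an accurate posterior sampler. Separable PSDs allow direct unmixing [3], and algebraic methods handle noiseless fiber sampling of rank-one terms under rank conditions [6]. Neither covers our setting.

Several ideas used below come from other problems.

- Lifting with an entrywise penalty originates in sparse PCA [7]. A square-root threshold is known for finding a sparse vector in a fully observed random subspace [8].
- Our low-rank analysis uses the Cauchy–Schwarz and index-exchange argument of Barak and Moitra [9], who sample individual tensor entries.
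- Fresh batches are used as in the golfing scheme [10].
- The hardness proof follows the approach of [11], with Gaussianization from [12] and random rotations from [13].

### C. Challenges in the Context of RME

A mixture of $R$ simple fields can be $R$ times as complex as one of them, and the mixing matrix is unknown. Moreover, all $K$ entries at a sensor share one sampling decision, so bounds for independently sampled entries do not apply. We need a tractable set that contains every mixture and correlates weakly with *every* field whose fibers receive random signs.

## III. Proposed Method

### A. Problem Formulation

Let $\mathcal S$ consist of the fields $s:\mathcal G\to[-1,1]$ with $\|s\|_\Phi\le2\sqrt k$ in case (a), or with rank at most $L+1$ in case (b). It contains $S_r-t$ for all $t\in[0,1]$. After centering and whitening, the map will lie in

$$\mathcal M=\Big\{\sum_{r=1}^Rs_r(\cdot)\,\alpha_r : s_r\in\mathcal S,\ A=[\alpha_1,\dots,\alpha_R]\in\mathbb R^{K\times R},\ \|A\|\le1\Big\}.$$

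Projection onto $\mathcal M$ is exact latent domain denoising. We relax $\mathcal M$ to a convex set $\mathcal K$, in which $AA^\top$ becomes a variable $Q$ satisfying

$$0\preceq Q\preceq I,\qquad\operatorname{tr}Q\le R. \tag{1}$$

*1) Dictionary prior.* Stack the $\phi_g(x)$ into $\phi(x)$. The set $\mathcal K$ consists of the fields $Z(x)=B^\top\phi(x)$ for which there are $P$ and $Q$ satisfying (1) and

$$\begin{bmatrix}P&B\\B^\top&Q\end{bmatrix}\succeq0,\qquad \sum_{g,h}\|P_{gh}\|_F\le4Rk,\qquad \max_x\phi(x)^\top P\phi(x)\le R. \tag{2}$$

*2) Low-rank prior.* Write $x=(a,b)$. A *row certificate* for $Z$ consists of matrices $U_a$ with $K$ columns and vectors $v_b$ such that

$$Z(a,b)=U_a^\top v_b,\quad U_a^\top U_a\preceq Q,\quad |v_b|^2\le R(L+1),\quad U_a^\top U_{a'}\text{ is symmetric} \tag{3}$$

for all $a,a',b$. A *column certificate* exchanges the roles of $a$ and $b$. The set $\mathcal K$ consists of the fields having both certificates for a common $Q$ satisfying (1).

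**Lemma 1.** In both cases $\mathcal M\subset\mathcal K$. A point of $\mathcal K$ minimizing the squared $\|\cdot\|_{\mathcal G}$-distance to a given field, up to an additive error $R/G$, can be found in polynomial time.

*Proof:* See Appendix A.

### B. Proposed Algorithm

Let $\mathsf D$ denote the approximate projection in Lemma 1. Put $T=\lceil\log_2\log_2G\rceil$ and define $\tau_0$ by $(1-\tau_0)^{T+1}=1-\tau$. Then $\Omega$ has the law of a union of $T+1$ independent sets of sampling rate $\tau_0\ge\tau/(T+1)$.

**Algorithm 1.**

1. Draw these sets $\Omega_0,\dots,\Omega_T$ conditionally on their union being $\Omega$.
2. Compute the sample mean $\bar Y$ and covariance $\hat\Sigma$ on $\Omega_0$. Let $\rho$ be the $R$th largest eigenvalue of $\hat\Sigma$. If $\Omega_0$ is empty or $\rho=0$, return zero.
3. Set $W=\frac{\sqrt\lambda}{2}(\hat\Sigma+\rho I)^{-1/2}$, $Y^\circ=W(Y-\bar Y)$ and $Z_0=0$.
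4. For $t=1,\dots,T$, set
$$Z_t=\mathsf D\big(Z_{t-1}+\tau_0^{-1}\mathbf 1_{\Omega_t}(Y^\circ-Z_{t-1})\big).$$
5. Return $\hat X=\bar Y+W^{-1}Z_T$.

### C. More Discussions

Step 4 is a PnP gradient iteration. It never factors the map, which is why no identifiability condition is needed. It does use an explicit description of the prior, and Theorem 4 shows that this is necessary in general.

## IV. Performance Analysis

### A. Recoverability Analysis

**Definition 2 (Capacity).** A set $\mathcal Z$ of fields has *capacity at most* $\Gamma$ if, for every $D:\mathcal G\to\mathbb R^K$,

$$\mathbb E\sup_{Z\in\mathcal Z}\sum_x\varepsilon_x\langle D(x),Z(x)\rangle\le\Big(\Gamma\sum_x|D(x)|^2\Big)^{1/2}.$$

The next lemma is the main technical step.

**Lemma 2.** Under either prior, $\mathcal K$ has capacity $O\big(R(k\sqrt R\,\Lambda+R)\big)$, and $\mathcal M$ has capacity $O\big(R(k\Lambda^5+R)\big)$.

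*Proof:* See Appendix B.

**Theorem 1 (Polynomial-Time Recoverability).** Under Assumptions 1 and 2, Algorithm 1 runs in polynomial time and satisfies

$$\mathbb E\min\{1,\operatorname{err}\}\lesssim\frac1\lambda\Big(\nu+\Lambda^2\,\frac{k\sqrt R+R}{n}\Big). \tag{4}$$

Thus it achieves exponent $1/2$ for both priors.

More computation reduces the sensor count.

**Theorem 2 (Trading Time for Sensors).**

(i) If $\mathsf D$ is replaced by projection onto $\mathcal M$, the second term in the parentheses of (4) becomes $\Lambda^6(k+R)/n$.

(ii) For a dictionary with all $d_g=1$ and an integer $1\le\ell\le k$, that term can be replaced by $\Lambda^3\big(k\sqrt{R/\ell}+k+R\big)/n$. The running time increases by a factor $(2p)^{O(\ell)}$.

*Proof of Theorems 1 and 2:* See Appendix C.

### B. Optimality Analysis

Theorem 2 shows that any obstacle to improving $\sqrt R$ must be computational. We use the bipartite planted clique conjecture stated by Brennan and Bresler [14].

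**Conjecture (BPC).** Let $p_0$ and $q$ be polynomially related, with $\kappa_0=o(\sqrt{p_0})$ and $\kappa=o(\sqrt q)$. No randomized polynomial-time test distinguishes the following with error tending to zero: a uniform $p_0\times q$ binary matrix, and such a matrix with a uniformly placed $\kappa_0\times\kappa$ submatrix set to ones.

**Theorem 3 (Optimality of the Square Root).** Under BPC, no polynomial-time method achieves an exponent $\gamma<1/2$ for the dictionary prior. The hard instances are noiseless, with scalar atoms and $K=R$.

A method is *band-by-band* if each $\hat X_j$ uses the measured values of band $j$ only. It may know the prior and use unlimited computation.

A method is *black-box* if it accesses the dictionary only through polynomially many calls to

$$\mathsf D_t(z)=\arg\min_s\ \tfrac12\sum_x(s(x)-z(x))^2+t\|s\|_\Phi,$$

with adaptively chosen $z$ and $t>0$. It may use all bands and unlimited computation between calls. This class includes the latent domain algorithm of [1] run with this denoiser for polynomially many iterations.

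**Theorem 4 (Limits of Conventional PnP).** Even without noise:

(i) no band-by-band method achieves an exponent $\gamma<1$ for either prior;

(ii) no black-box method achieves an exponent $\gamma<1$ for the dictionary prior.

*Proof of Theorems 3 and 4:* See Appendix D.

## V. Conclusion

For dictionary priors, the latent decomposition saves a factor of about $R$ in sensors when $k\ge R$ and computation is unlimited. In polynomial time it saves about $\sqrt R$, and under BPC no higher power. The saving comes from lifting the prior and cannot, in general, be obtained by calling its denoiser.

The same upper bound holds for LL1 maps, where a matching hardness result remains open. The semidefinite programs are polynomial in size but large, and their practical performance has not been tested here.

---

# Supplementary Material

## Appendix A. Proof of Lemma 1

Take $Q=AA^\top$, which satisfies (1).

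In case (a), let $\theta_r$ be a minimizing coefficient vector for $s_r$. Put $P=\sum_r\theta_r\theta_r^\top$ and $B=\sum_r\theta_r\alpha_r^\top$. The block matrix in (2) is a Gram matrix. Also,

$$\sum_{g,h}\|P_{gh}\|_F\le\sum_r\|s_r\|_\Phi^2\le4Rk,\qquad \phi(x)^\top P\phi(x)=\sum_rs_r(x)^2\le R.$$

In case (b), a matrix of rank at most $L+1$ with entries in $[-1,1]$ factors as $s_r(a,b)=\langle u_{ra},v_{rb}\rangle$ with $|u_{ra}|\le1$ and $|v_{rb}|^2\le L+1$ [15]. Define $U_az=(\langle\alpha_r,z\rangle u_{ra})_{r}$ and $v_b=(v_{rb})_r$. Then

$$U_a^\top U_{a'}=\sum_r\langle u_{ra},u_{ra'}\rangle\,\alpha_r\alpha_r^\top,$$

so (3) holds. Transposing the $s_r$ gives a column certificate.

The conditions in (3) are semidefinite constraints on the joint Gram matrix of the $v_b$ and the columns of the $U_a$. Hence both projections are semidefinite programs of polynomial size with polynomially bounded variables. They are strictly feasible: take $Z=0$ and small multiples of the identity for the Gram matrices. Standard methods therefore find a feasible point of the stated accuracy in polynomial time. ∎

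## Appendix B. Proof of Lemma 2

Normalize $\sum_x|D(x)|^2=1$, and put

$$\Theta=\sum_xD(x)D(x)^\top+I/R,\qquad w_x=\Theta^{-1/2}D(x).$$

For every $Q$ satisfying (1),

$$\sum_xw_xw_x^\top\preceq I,\qquad\sum_x|w_x|^2\le R,\qquad\operatorname{tr}(Q\Theta)\le2. \tag{5}$$

The first two bounds give $\sum_{x,x'}\langle w_x,w_{x'}\rangle^2\le R$.

### A. The Relaxation for Dictionaries

By (2), $B=P^{1/2}OQ^{1/2}$ with $\|O\|\le1$. Cauchy–Schwarz and (5) give

$$\Big(\sum_x\varepsilon_x\langle D(x),Z(x)\rangle\Big)^2\le2\sum_{x,x'}\varepsilon_x\varepsilon_{x'}\langle w_x,w_{x'}\rangle\,\phi(x)^\top P\phi(x').$$

The diagonal part of the double sum is at most $R^2$. The rest is at most $4Rk\max_{g,h}\|E_{gh}\|_F$, where

$$E_{gh}=\sum_{x\ne x'}\varepsilon_x\varepsilon_{x'}\langle w_x,w_{x'}\rangle\,\phi_g(x)\phi_h(x')^\top.$$

By Jensen's inequality, the squared expected supremum is at most

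$$2R^2+8Rk\,\mathbb E\max_{g,h}\|E_{gh}\|_F. \tag{6}$$

Orthogonality of the sign products gives $\mathbb E\|E_{gh}\|_F^2\le2R$. For a Hilbert-valued polynomial of degree two in random signs, the $L^u$ norm is at most $u-1$ times the $L^2$ norm when $u\ge2$ [16]. Taking $u=2+2\log p$ bounds the expected maximum by $O(\sqrt R\,\Lambda)$, as required.

### B. The Relaxation for Low Rank

Put $d=M+N$, $\beta=R(L+1)$ and $\vartheta=\sqrt R/d$. Multiply the matrices in both certificates on the right by $\Theta^{1/2}$, and replace $Q$ by $\Theta^{1/2}Q\Theta^{1/2}$. The symmetry in (3) is preserved. Now $\operatorname{tr}Q\le2$, and $w_x$ takes the place of $D(x)$.

Give $x$ the weight $|w_x|^2$. Divide each grid column greedily into segments, each of which is a singleton or has weight at most $R/d$. Two consecutive segments of a column have total weight above $R/d$. Thus there are at most $N+2d\le3d$ segments.

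For a segment $J$, let $H_J=\sum_{x\in J}w_xw_x^\top$. Let $\Pi_J$ project onto its eigenspaces with eigenvalues above $\vartheta$. By (5),

$$\sum_JH_J\preceq I,\qquad\sum_J\operatorname{rank}\Pi_J\le R/\vartheta=d\sqrt R.$$

For $x\in J$, split $w_x$ into the heavy part $\Pi_Jw_x$ and the light part $l_x=w_x-\Pi_Jw_x$. We bound their contributions using different certificates.

*1) Heavy part.* Denote the column certificate by $V_b,u_a$, so that $V_b^\top V_b\preceq Q$ and $|u_a|^2\le\beta$. For $x\in J$, regard $f_x=(H_J^\dagger)^{1/2}\Pi_Jw_x$ as a vector in $\bigoplus_J\operatorname{ran}\Pi_J$. Then $\sum_xf_xf_x^\top$ is the identity of this space.

Let $\mathcal V$ act on the summand $J$ as $V_{b(J)}H_J^{1/2}$. Put $\omega_a=1+\sum_{x\text{ in row }a}|f_x|^2$, and let $\mathcal U$ have columns $\omega_a^{1/2}u_a$. Then

$$\|\mathcal V\|_F^2\le\sum_J\operatorname{tr}(QH_J)\le2,\qquad\|\mathcal U\|_F^2\le\beta(M+d\sqrt R).$$

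Writing $\mathbf e_a$ for unit vectors, the heavy contribution equals $\langle\mathcal VE,\mathcal U\rangle$, where

$$E=\sum_x\varepsilon_x\,\omega_{a(x)}^{-1/2}f_x\mathbf e_{a(x)}^\top.$$

The matrix $E$ does not depend on $Z$. Both $\mathbb EEE^\top$ and $\mathbb EE^\top E$ are at most $I$, so the matrix Rademacher series bound [17] gives $\mathbb E\|E\|\lesssim\sqrt\Lambda$. The expected supremum of the heavy part is therefore $O\big((\beta d\sqrt R\,\Lambda)^{1/2}\big)$.

*2) Light part.* Use the row certificate. By Cauchy–Schwarz over segments, the light contribution is at most $(3d\beta\,\Psi)^{1/2}$, where

$$\Psi=\sum_J\Big|\sum_{x\in J}\varepsilon_xU_{a(x)}l_x\Big|^2.$$

The matrix $\sum_{x\in J}l_xl_x^\top$ is bounded by both $H_J$ and $\vartheta I$. Hence the diagonal terms of $\Psi$ sum to at most $\operatorname{tr}Q\le2$.

Let $\mathcal F\succeq0$ have blocks $U_a^\top U_{a'}$. Each block is symmetric, so we may exchange $l_x$ and $l_{x'}$ in each cross term. The cross terms then sum to $\langle\mathcal F,\sum_JE_J\rangle$, with

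$$E_J=\sum_{x\ne x'\in J}\varepsilon_x\varepsilon_{x'}\,\mathbf e_{a(x)}\mathbf e_{a(x')}^\top\otimes l_{x'}l_x^\top.$$

These matrices are symmetric, centered and independent. Points in a segment lie in distinct rows. For a block vector $z=(z_a)$, Cauchy–Schwarz therefore gives

$$|z^\top E_Jz|\le\sum_{x,x'\in J}\langle z_{a(x)},l_{x'}\rangle^2\le\vartheta|z|^2.$$

Orthogonality of the sign products gives

$$\mathbb EE_J^2=\sum_{x\ne x'\in J}\mathbf e_{a(x)}\mathbf e_{a(x)}^\top\otimes|l_x|^2\,l_{x'}l_{x'}^\top.$$

Let $\Delta$ be block diagonal, with

$$\Delta_a=\vartheta I+\vartheta^{-1}\sum_{x\text{ in row }a,\ |J(x)|>1}|w_x|^2H_{J(x)}.$$

Then $\Delta\succeq\vartheta I$ and $\sum_J\mathbb EE_J^2\preceq\vartheta\Delta$. The matrices $\tilde E_J=\Delta^{-1/2}E_J\Delta^{-1/2}$ thus satisfy $\|\tilde E_J\|\le1$ and $\sum_J\mathbb E\tilde E_J^2\preceq I$. Matrix Bernstein [17] yields $\mathbb E\|\sum_J\tilde E_J\|\lesssim\Lambda$.

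Segments that are not singletons have $\operatorname{tr}H_J\le R/d$. Consequently,

$$\sum_a\Delta_a\preceq\Big(\vartheta M+\frac R{\vartheta d}\Big)I\preceq2\sqrt R\,I,\qquad \langle\mathcal F,\Delta\rangle\le\sum_a\operatorname{tr}(Q\Delta_a)\le4\sqrt R.$$

It follows that $\Psi\le2+4\sqrt R\,\|\sum_J\tilde E_J\|$ for every row certificate. The light part therefore obeys the same bound as the heavy part. Since $\beta d\le2Rk$, the capacity is $O(Rk\sqrt R\,\Lambda)$.

### C. The Exact Model

Let $\Xi(s)=|\sum_x\varepsilon_xs(x)w_x|$. Cauchy–Schwarz over the emitters and (5) bound the supremum over $\mathcal M$ by $\sqrt{2R}\sup_{s\in\mathcal S}\Xi(s)$.

If $\|s\|_\infty\le\delta$, then $\mathbb E\Xi(s)\le\delta\sqrt R$. Moreover, $\Xi(s)$ is a convex $\delta$-Lipschitz function of the signs. Its deviations are therefore sub-Gaussian at scale $O(\delta)$ [16].

For $\frac12G^{-1/2}\le\delta\le1$, the class $\mathcal S$ has a sup-norm $\delta$-net of log-cardinality $O(k\Lambda^3/\delta^2)$. In case (b), this follows by discretizing the $(L+1)$-dimensional factors in Appendix A.

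In case (a), any $m$ grid points satisfy

$$\mathbb E\sup_{s\in\mathcal S}\sum_{i\le m}\varepsilon_is(x_i)\le2\sqrt k\,\mathbb E\max_g\Big|\sum_{i\le m}\varepsilon_i\phi_g(x_i)\Big|\lesssim\sqrt{km\Lambda}.$$

Thus the fat-shattering dimension $m_\delta$ at scale $\delta/4$ is $O(k\Lambda/\delta^2)$. By [18], a class of $[-1,1]$-valued functions on $G$ points has a sup-norm $\delta$-net of log-cardinality $O\big((m_\delta+1)\log^2(2G/\delta)\big)$. This proves the claim.

Chain along $\delta=2^{-j}$ until $\delta\le G^{-1/2}$. Level $j$ contributes $O(2^{-j}\sqrt R+\sqrt{k\Lambda^3})$, and the remainder is at most $\delta\sqrt G\le1$. Hence $\mathbb E\sup_s\Xi(s)\lesssim\sqrt R+\sqrt{k\Lambda^5}$. ∎

## Appendix C. Proof of Theorems 1 and 2

Put $n_0=\tau_0G\gtrsim n/\Lambda$. We may assume that $\nu\le\lambda/16$ and $n_0\ge c_0R\Lambda/\lambda$ for a large constant $c_0$, since otherwise the bounds are trivial.

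### A. Whitening

Apply matrix Chernoff [17] to $V(x)$ and to the vectors $\big(1,\operatorname{Cov}(S)^{-1/2}(S(x)-\mathbb E_xS)\big)$. The latter have identity second moment and squared norm at most $1+R/\lambda$. With probability at least $1-1/G$, the sample covariance of $S$ on $\Omega_0$ lies between $\lambda I/2$ and $2I$, and the sample second moment of $V$ is at most $2\nu\sigma^2I$.

Condition on such an $\Omega_0$. Then

$$\tfrac\lambda4CC^\top-2\nu\sigma^2I\preceq\hat\Sigma\preceq4CC^\top+4\nu\sigma^2I.$$

Thus $\lambda\sigma^2/8\le\rho\le(4+4\nu)\sigma^2$, and

$$\tfrac\lambda4CC^\top\preceq\hat\Sigma+\rho I\preceq5(CC^\top+\sigma^2I).$$

In particular, $\|WC\|\le1$ and $\|W\|^2\le2/\sigma^2$. With bars denoting means over $\Omega_0$, we have $Y^\circ=X^\circ+V^\circ$, where

$$X^\circ=WC(S-\bar S)\in\mathcal M,\qquad v:=\|V^\circ\|_{\mathcal G}^2\le8\nu R.$$

Since $\hat X-X=\bar V+W^{-1}(Z_T-X^\circ)$,

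$$\operatorname{err}\le2\nu+\frac{40}{\lambda R}\|Z_T-X^\circ\|_{\mathcal G}^2. \tag{7}$$

### B. The Iteration

Suppose that $\mathsf D$ projects, with tolerance $\eta=R/G$, onto a set containing $X^\circ$ and having capacity at most $\Gamma$. Its input at step $t$ is $X^\circ+V^\circ+N_t$, where

$$N_t=(\tau_0^{-1}\mathbf 1_{\Omega_t}-1)(Y^\circ-Z_{t-1}).$$

Comparing $Z_t$ with the feasible point $X^\circ$ and using Young's inequality gives

$$\|Z_t-X^\circ\|_{\mathcal G}^2\le4v+2\eta+4\langle N_t,Z_t-X^\circ\rangle_{\mathcal G}.$$

Given the earlier batches, $N_t$ is centered. Symmetrization and Definition 2, applied to $\mathbf 1_{\Omega_t}(Y^\circ-Z_{t-1})$, bound the conditional mean of the last inner product by

$$2\sqrt{\Gamma/n_0}\,\|Y^\circ-Z_{t-1}\|_{\mathcal G}.$$

Put $a_t=\mathbb E\|Z_t-X^\circ\|_{\mathcal G}^2$ and $a_*=256(v+\eta+\Gamma/n_0)$. Then

$$a_t\le4v+2\eta+8\sqrt{\Gamma/n_0}\,(\sqrt v+\sqrt{a_{t-1}})\le\max\{a_*,\sqrt{a_*a_{t-1}}\}.$$

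As $a_0\le R\le Ga_*$, we obtain $a_T\le G^{2^{-T}}a_*\le2a_*$. Together with (7) and the failure probability $1/G\le1/n$, this gives

$$\mathbb E\min\{1,\operatorname{err}\}\lesssim\frac1\lambda\Big(\nu+\frac{1+\Lambda\Gamma/R}{n}\Big). \tag{8}$$

Lemmas 1 and 2 now prove Theorem 1 and Theorem 2(i).

### C. The Trade-Off

Each $s\in\mathcal S$ is the mean of a random element of $\{0\}\cup\{\pm2\sqrt k\,\phi_g\}_g$. Let $s'$ be the average of $\ell$ independent copies. Hoeffding's inequality gives $\mathbb E\|s'\|_\infty\lesssim1+\sqrt{k\Lambda/\ell}$.

Form a new dictionary $\Phi'$ from all possible nonzero averages, normalized to sup norm one. It has $p'\le(2p+1)^\ell$ atoms. Since $s=\mathbb Es'$, we have $\|s\|_{\Phi'}^2\lesssim k\Lambda/\ell$.

Use (2) with this dictionary and this norm bound. Each $E_{gh}$ is now a scalar quadratic form whose matrix has Frobenius norm at most $\sqrt R$ and operator norm at most $2$. The Hanson–Wright inequality [19] gives

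$$\mathbb E\max_{g,h}|E_{gh}|\lesssim\sqrt{R\log(2p')}+\log(2p').$$

By (6), $\Gamma/R\lesssim R+k\Lambda^2(\sqrt{R/\ell}+1)$. Substituting into (8) proves Theorem 2(ii). ∎

## Appendix D. Proof of Theorems 3 and 4

### A. From Signed Mixtures to Radio Maps

Let $m$ be large and put $h=4\log m$. Consider fields $F:\mathcal G\to\mathbb R^m$ and $e:\mathcal G\to\{\pm1\}^m$, a matrix $B\in\mathbb R^{m\times m}$, and $f=BF$. Call them *regular* if:

- the singular values of $B$ lie in $[1/2,4]$;
- the joint covariance of $(F,e)$ has eigenvalues in $[1/2,2]$;
- $|f_j(x)|\le\log m$ for all $j$ and $x$.

Define $R=K=2m$ and

$$S=\tfrac12\mathbf 1+\frac1h\begin{bmatrix}e+f\\e-f\end{bmatrix},\qquad C_0=\frac12\begin{bmatrix}B^{-1}&-B^{-1}\\I&I\end{bmatrix},\qquad C=C_0+\mathbf 1\mathbf 1^\top.$$

For regular data, $S$ takes values in $[0,1]^R$ and $C\ge0$. Also $C=\mathsf JC_0$, where $\mathsf J=I+2\cdot\mathbf 1_{2m}(0_m^\top,\mathbf 1_m^\top)$ is invertible. Assumption 2 holds with $\nu=0$ and $\lambda=c_1/h^2$ for an absolute constant $c_1$. The map is

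$$X=\mathsf J\begin{bmatrix}F/h\\ \frac12\mathbf 1+e/h\end{bmatrix}, \tag{9}$$

which can be formed without knowing $B$.

Given an estimate $\hat X$, let $\hat F$ be $h$ times the first $m$ coordinates of $\mathsf J^{-1}\hat X$. Since $\|C_0\|\le\sqrt2$,

$$\operatorname{err}\ge\frac1{2R}\|C^{-1}(\hat X-X)\|_{\mathcal G}^2\gtrsim\frac{\|\hat F-F\|_{\mathcal G}^2}{mh^2}. \tag{10}$$

Each construction below has size polynomial in $m$. Each is regular with probability $1-o(1)$, by sub-Gaussian tail and singular value bounds [19]. In each, $(kR^\gamma+R)/n$ is polynomially small. By (10) and Markov's inequality, a method achieving exponent $\gamma$ must then satisfy

$$\|\hat F-F\|_{\mathcal G}^2/m\to0\quad\text{in probability}. \tag{11}$$

### B. Proof of Theorem 3

Fix $0<\delta<1/2-\gamma$. Take a BPC instance with $q$ columns and

$$\kappa=\lceil q^{1/2-\delta}\rceil,\qquad p_0=4q^{15},\qquad\kappa_0=4q^7.$$

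Set $m=4q$, $M=N=q$, $\tau=1/2$ and $k=q^2\kappa^{-1}\log^4q$.

*1) Gaussianization.* Let $\mu=1/\log q$, and let $\varphi_t$ be the density of $\mathcal N(t,1)$. Replace each one by a draw from $\varphi_\mu$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, using rejection sampling.

We have $\varphi_\mu\le2\varphi_0$ on $(-\infty,\mu^{-1}\log2]$, and the remaining mass is smaller than every inverse power of $q$. Up to total variation $o(1)$, the result is thus a standard Gaussian matrix with $\mu$ added on the planted submatrix, if there is one.

Divide the rows into $m$ equal groups, and rotate each group by an independent Haar orthogonal matrix. A row $z_i$ in group $j$ is now standard Gaussian, with added mean $\mu\sqrt\kappa\,u_j$ if it is planted. The $u_j$ are independent uniform unit vectors.

*2) The instance.* Draw $O\in\mathbb R^{G\times q}$ uniformly among matrices with orthonormal columns. Let $y(x)$ be $\sqrt G$ times row $x$ of $O$. With fresh standard Gaussian vectors $z_i'$, define

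$$\psi_i=Oz_i+(I-OO^\top)z_i'.$$

For $i$ in group $j$,

$$\psi_i(x)=g_i(x)+\mathbf 1\{i\text{ is planted}\}\,\mu\sqrt{\kappa/G}\,\langle u_j,y(x)\rangle, \tag{12}$$

where the $g_i(x)$ are independent standard Gaussians, independent of $y$ and the $u_j$.

Let $y'(x)\in\{\pm1\}^{m-q}$ and $e(x)$ have independent uniform entries, and put $F=(y,y')$. The dictionary consists of the constant, the fields $\psi_i/\log q$, the coordinates of $y'$ and $e$, and the indicators of single grid points. All atoms are bounded by one with probability $1-o(1)$.

Run the method, within its time bound, on samples of (9). Let $\hat y$ be the first $q$ coordinates of $\hat F$. Declare "planted" if it returns an estimate with $\|\hat y-y\|_{\mathcal G}^2<q/100$.

*3) Planted case.* With probability $1-o(1)$, every group has at least $q^6/2$ planted rows. Average (12) over the planted rows of group $j$ and multiply by $\mu^{-1}\sqrt{G/\kappa}$. The resulting field has dictionary norm at most $q\kappa^{-1/2}\log^2q$.

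It differs from $\langle u_j,y\rangle$ by Gaussian variables of standard deviation $O(q^{-2}\log q)$. The point indicators represent this difference at cost $O(\log q)$. Hence, with probability $1-o(1)$,

$$\|\langle u_j,y\rangle\|_\Phi\lesssim\sqrt k\qquad\text{for all }j.$$

Let $U\in\mathbb R^{m\times q}$ have rows $u_j$. Its singular values lie in $[1-o(1),3+o(1)]$ with probability $1-o(1)$. Put $B=[U,U_\perp]$, where the columns of $U_\perp$ form an orthonormal basis of $(\operatorname{ran}U)^\perp$.

Each coordinate of $U_\perp y'$ has dictionary norm at most $\sqrt m\le\sqrt k$. Therefore $\|f_j\|_\Phi\lesssim\sqrt k$, and division by $h$ gives $\|S_r\|_\Phi\le\sqrt k$ for large $q$. The instance is valid, and

$$(kR^\gamma+R)/n\lesssim q^{\gamma+\delta-1/2}\log^4q+q^{-1}.$$

By (11), the test declares "planted" with probability $1-o(1)$.

*4) Null case.* By (12), the dictionary is independent of $y$. The law of $y$ is invariant under independent sign changes at the grid points. Condition on the method's input, its randomness, and $y$ up to signs outside $\Omega$. Each unsampled point then satisfies $|\hat y(x)-y(x)|\ge|y(x)|$ with probability at least $1/2$, independently of the others.

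With probability $1-o(1)$, about half of the grid is unsampled and all $|y(x)|^2\ge q/2$. Thus $\|\hat y-y\|_{\mathcal G}^2\ge q/10$ with probability $1-o(1)$.

The test has error $o(1)$, contradicting BPC. ∎

### C. Proof of Theorem 4(i)

Let $M=N=m$ be a power of two, and set $\tau=1/4$. Identify $[m]$ with $\mathbb F_2^{\log_2m}$, with characters $\chi_r(a)=(-1)^{r\cdot a}$. For independent standard Gaussians $\xi_r(b)$ and uniform signs $\zeta_r(b)$, set

$$f_r(a,b)=\chi_r(a)\xi_r(b),\qquad e_r(a,b)=\chi_r(a)\zeta_r(b),\qquad F_j=m^{-1/2}\sum_r\chi_r(j)f_r.$$

Here $B$ is orthogonal. Each SLF has rank at most two. With probability $1-o(1)$, each also has norm at most $\sqrt m$ in the dictionary $\{\chi_r(a)\chi_{r'}(b)\}$. Thus $k=O(m)$ under either prior, while $n=m^2/4$.

We have $F_j(a,b)=\tilde\xi(j+a,b)$, where the array $\tilde\xi$ is again independent standard Gaussian. By (9), band $j\le m$ is $F_j/h$ plus a function of $e$. Also, $\hat F_j-\hat F_{j'}=h(\hat X_j-\hat X_{j'})$ uses only bands $j$ and $j'$.

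Fix $j\ne j'$ and $x=(a,b)$. With probability at least $1/2$, neither $x$ nor $(a+j+j',b)$ is sampled. In that case $F_j(x)$ is independent of the samples of both bands together with $F_{j'}(x)$. Hence

$$\big|(\hat F_j-F_j)(x)-(\hat F_{j'}-F_{j'})(x)\big|\ge1$$

with probability at least an absolute constant $c_2>0$. With probability at least $c_2/2$, this holds for at least a $c_2/2$ fraction of the triples $(j,j',x)$. Then $\|\hat F-F\|_{\mathcal G}^2\gtrsim m$, contradicting (11). ∎

### D. Proof of Theorem 4(ii)

Fix $0<\delta<1-\gamma$. Take $M=m$, $N=\lceil m^{1-\delta}\rceil$, $k=m$ and $\tau=1/2$. Independently, let $F$ be standard Gaussian, $e$ be uniform signs, and $B$ be Haar orthogonal.

The dictionary has two parts. The public part consists of the constant, the coordinates of $e$, and one group $\phi(x)=\mathbf e_x\in\mathbb R^G$. The hidden part consists of the atoms $f_j/\sqrt m$. Then $\|S_r\|_\Phi\le\frac12+(1+\sqrt m)/h\le\sqrt k$.

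Let $\mathcal B$ be the dual unit ball of $\|\cdot\|_\Phi$, and let $\mathcal B_0$ be that of the public part. The set $\mathcal B_0$ lies in the Euclidean unit ball, and

$$\mathcal B=\{g\in\mathcal B_0:|\langle g,f_j\rangle|\le\sqrt m\ \text{ for all }j\},\qquad \mathsf D_t(z)=z-t\operatorname{proj}_{\mathcal B}(z/t).$$

Simulate the method with $\mathcal B_0$ in place of $\mathcal B$. By (9), the simulation and $F$ are jointly independent of $B$. A simulated answer is correct whenever $g=\operatorname{proj}_{\mathcal B_0}(z/t)$ lies in $\mathcal B$.

Viewed as an $m\times G$ matrix, $F$ has norm at most $2\sqrt G$ with probability $1-o(1)$. On this event, $\langle g,f_j\rangle$ is the inner product of a uniform unit vector with the vector $Fg$, whose length is at most $2\sqrt G$. Therefore

$$\Pr\big(|\langle g,f_j\rangle|>\sqrt m\big)\le2e^{-m^2/(8G)}\le2e^{-m^\delta/16}.$$

A union bound over $j$ and the polynomially many calls shows that the real and simulated runs agree with probability $1-o(1)$.

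Given $\Omega$, the simulated estimate is independent of the Gaussian values of $F$ outside $\Omega$. It thus has $\|\hat F-F\|_{\mathcal G}^2\gtrsim m$ with probability $1-o(1)$, contradicting (11). ∎
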